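# Filtered Dual Ascent in General Networks and the Exact Data-Dependent Convergence Exponent of Distributed Span Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for distributed dual coordinate ascent depend on the overlap of the local datasets and on the delays of the network. We determine the best possible guarantee of this kind. We treat $\ell_2$-regularized learning with smooth convex losses on any network with constant, symmetric, integer delays, pipelined links and free local computation. Among linear-span methods, the best worst-case error at time $t$ is $e^{-\theta^\star t}$ up to factors polynomial in $t$. The exponent $\theta^\star$ solves an extremal problem for matrix polynomials whose degrees are the delays. When the features are public and the losses may have arbitrarily many outputs, this holds for each individual feature matrix. When the features are private and the losses are scalar, it holds for every bounded, closed class of datasets that is stable under direct sums and local contractions. A filtered dual ascent attains every exponent below $\theta^\star$. We compute $\theta^\star$ in four cases. On a star with public features, it is the Chebyshev rate of the best block-diagonal preconditioner. On a layered tree with private data and the overlap parameters of Cho, Lai and Xu, it is the root of $\sum_jK_j\rho_j\sinh^2(\theta h_j)=\lambda m\gamma$.

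## I. Introduction

Training data are often collected at many sites and cannot be moved to one of them. The time needed to learn a model then depends on how far apart the sites are and on how strongly their data interact. Two distant workers with orthogonal data hardly need to talk. Two workers with strongly coupled data may need many exchanges.

Distributed dual coordinate ascent [2]–[4] makes this dependence visible, because its convergence bound contains a measure of the overlap between local datasets. The method was accelerated in [5] and given a two-level form in [6]. Cho, Lai and Xu [1], [7] extended it to general trees. In [1] they derived a recursive bound and tuned the numbers of local iterations to the delays, in order to converge as fast as possible in time. They also asked whether a mesh can be faster than its spanning trees. Tuning one bound for one algorithm, however, does not show what the data and the network permit.

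Existing optimality results do not settle this question. The lower bounds in [8], [9] choose the data adversarially, and the matching algorithms [9], [10] are optimal up to constant factors in the exponent. For heterogeneous delays, [11] gives rates in terms of a weighted spectral gap, and [12] gives time complexities of stochastic methods up to constant or logarithmic factors. Exact rates are known for particular algorithms [13], [14]. To our knowledge, the optimal exponent has not been determined as a function of the data, even on a star.

This paper makes three contributions.

1. We design a dual ascent in which each worker applies a linear filter to the delayed messages of the others. One positivity condition on the filter gives linear convergence for all smooth convex losses.
2. We prove that the best filter is optimal among all linear-span methods, with no loss in the exponent. The key step is a duality: the obstruction to a faster filter is a matrix polynomial, and this polynomial is itself a hard learning problem. The result holds for each public feature matrix with multi-output losses, and for general classes of private data with scalar losses.
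3. We solve the extremal problem in four cases, including the tree model of [1]. We also show that restricting a network of $K$ workers to its best spanning tree costs a factor of order $K$ in the worst case.

Several ingredients are borrowed. Frequency-domain analysis of optimization methods is developed in [15], [17]. Passivity is a classical way to tolerate delays [16], and delay constraints are known to give convex design problems in decentralized control [18]. Our hard instances generalize the chain in [19], [8], [9], and we use random rotations as in [20].

Section II formulates the problem and Section III reviews the result of [1]. Section IV presents the algorithm, and Section V gives the optimal exponent. Section VI studies the effects of delay and topology. The proofs are in the appendices.

**Notations:** The samples of worker $v$ form the index set $[v]$. Subscripts $u,v$ denote the corresponding blocks. We write $\langle A,B\rangle=\operatorname{tr}A^TB$ and $\|\alpha\|_S^2=\langle\alpha,S\alpha\rangle$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. $T_n$ is the Chebyshev polynomial, so $T_n(\cosh\theta)=\cosh n\theta$. The infimum of the empty set is $\infty$.

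## II. Problem formulation

The problem in [1]–[4] is to minimize $\frac\lambda2\|w\|^2$ plus the average of $m$ convex, $1/\gamma$-smooth losses. We divide by $\lambda$, put $\mu=\lambda m\gamma$, and allow $N\ge1$ outputs:

$$
\underset{W\in\mathbb R^{d\times N}}{\text{minimize}}\quad \frac12\|W\|^2+\sum_{i=1}^m\ell_i(W^Tx_i).\tag{1}
$$

Each $\ell_i:\mathbb R^N\to\mathbb R$ is convex and $1/\mu$-smooth. Let $X=[x_1,\dots,x_m]$, $G=X^TX$ and $S=G+\mu I$. Written as a minimization over $\alpha\in\mathbb R^{m\times N}$ with rows $\alpha_i$, the dual problem is

$$
\text{minimize}\quad\frac12\langle\alpha,S\alpha\rangle+\Psi(\alpha),\qquad
\Psi(\alpha)=\sum_i\Big(\ell_i^*(-\alpha_i)-\frac\mu2\|\alpha_i\|^2\Big).\tag{2}
$$

The function $\Psi$ is convex and is a sum of local parts $\Psi_v(\alpha_v)$. The solutions satisfy $W^\star=X\alpha^\star$ and $\alpha_i^\star=-\nabla\ell_i(W^{\star T}x_i)$. We measure errors relative to

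$$R=\|\alpha^\star\|_S=\big(\|W^\star\|^2+\mu\|\alpha^\star\|^2\big)^{1/2}.$$

The samples are divided among $K$ workers, and time runs in ticks $t=0,1,\dots$. A message from $u$ to $v$ takes $\tau_{uv}$ ticks along a shortest path. Thus $\tau$ is an integer-valued metric, and we call its diameter $\Delta$. Local computation takes no time, and many messages may be in transit on a link.

We consider two settings.

**Public features.** The matrix $X$ is fixed, and the algorithm may depend on it in any way. The losses are known only to their workers. The worst case is taken over $N$ and the losses.

**Private features.** Here $N=1$, and only worker $v$ knows $X_v$. It is common knowledge that $G$ belongs to a data class $\mathcal C$. The worst case is taken over $\mathcal C$ and the losses, with $\mu$ fixed.

**Definition 1.** A *data class* is a nonempty set $\mathcal C$ of positive semidefinite matrices with $K\times K$ blocks of arbitrary sizes. It is bounded in spectral norm, closed for each choice of block sizes, and stable under two operations:

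- *direct sums*, with blocks $G_{uv}\oplus G'_{uv}$;
- *local contractions* $G\mapsto C^TGC$, where $C$ is block diagonal, its blocks may be rectangular, and $\|C\|_2\le1$.

We write $\mathcal C_1$ for the members with one sample per worker.

Upper bounds on local smoothness or on overlaps, together with a bound on $\|G\|_2$, define data classes. Examples appear in Section VI.

Our hard instances are least-squares problems. In them, the loss of sample $i$ is $\frac12a^TH_ia-b_i^Ta$ plus a constant. The argument is $a=W^Tx_i\in\mathbb R^N$ for public features, and $a=W\in\mathbb R^d$ for private features. As in [8], [9], the main lower bound concerns methods that do not guess new directions.

**Definition 2.** A method is a *span method* if the following holds on least-squares instances. All vectors of the argument space that worker $v$ holds lie in the smallest subspace that

- contains the $b_i$ with $i\in[v]$ and all vectors received so far, and
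- is invariant under the $H_i$ with $i\in[v]$.

For public features, this applies to the rows of the matrices that the worker holds.

Any number of local gradient, proximal and dual coordinate steps is allowed, as is any number of messages.

## III. Review of dual coordinate ascent in a tree network

Suppose the workers are the leaves of a rooted tree. For a node $Q$ with children $Q_1,Q_2,\dots$, the overlap parameter of [1] is a number $\rho_Q\ge 0$ such that

$$
\sum_k\|X_{Q_k}\alpha_{Q_k}\|^2-\|X_Q\alpha_Q\|^2\le\rho_Q\|\alpha_Q\|^2\quad\text{for all }\alpha.\tag{3}
$$

Let $E_Q$ be the part of $G$ that couples different children of $Q$. Then (3) says $E_Q\succeq-\rho_QI$.

We call the tree *layered* if its leaves are on layer $p$ and every node on layer $j<p$ has $K_j\ge2$ children, parameter $\rho_j$, and delay $h_j$ to each leaf below it. We put $h_p=0$.

**Theorem 1 ([1, Theorem 2], for layered trees).** *Suppose the leaves improve their local problems by a factor $\Theta_p$, and each call of a node on layer $j$ performs $n_j$ averaging steps. Then the expected dual suboptimality is multiplied by at most $\Theta_0$, where*

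$$\Theta_j=\Big(1-\frac{1-\Theta_{j+1}}{K_j(1+\rho_j/\mu)}\Big)^{n_j}.$$

The links below layer $j$ make $n_0\cdots n_j$ consecutive round trips. By Bernoulli's inequality and $-\ln(1-x)\le2x$ on $[0,\frac12]$, the time needed to certify a factor $\Theta_0$ is therefore at least

$$
\ln\frac1{\Theta_0}\cdot\max_{j<p}\ (h_j-h_{j+1})\prod_{k\le j}K_k\Big(1+\frac{\rho_k}\mu\Big).\tag{4}
$$

## IV. Filtered dual ascent in general networks

The optimality condition of (2) is $0\in S\alpha+\partial\Psi(\alpha)$. A worker cannot evaluate its part of $S\alpha$ at the current iterate. We replace this term by a combination of past iterates that have had time to arrive.

**Definition 3.** For $\theta>0$, a *$\theta$-filter* is a power series $M(z)=\sum_{s\ge0}M_sz^s$ with real symmetric $m\times m$ coefficients, convergent for $|z|<e^\theta$, such that

- **(F1)** $(M_s)_{uv}=0$ for $s<\tau_{uv}$;
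- **(F2)** $M(1)=S$;
- **(F3)** $\operatorname{Re}M(z)\succeq0$ for $|z|<e^\theta$.

> **Algorithm 1: Filtered dual ascent at worker $v$**
>
> **Initialization:** $\alpha^{t}=0$ for $t<0$.
>
> **For** $t=0,1,\dots$:
> 1. Form $c_v^t=\sum_{s\ge1}\sum_u(M_s)_{vu}\alpha_u^{t-s}$.
> 2. Set $\alpha_v^t=\arg\min_{a}\ \frac12\langle a,(M_0)_{vv}a\rangle+\langle c^t_v,a\rangle+\Psi_v(a)$.
> 3. Send the result to the other workers.
>
> **Output at time $t+\Delta$:** $W^t=\sum_uX_u\alpha_u^t$.

Condition (F1) makes step 1 possible, and (F2) makes $\alpha^\star$ a fixed point. Condition (F3) gives the rate.

**Proposition 1.** *For every $\theta$-filter, all convex $1/\mu$-smooth losses and every $t\ge2/\theta$,*

$$\|W^t-W^\star\|\le\|\alpha^t-\alpha^\star\|_S\le7\,t^{3/2}e^{-\theta t}R.\tag{5}$$

*The bound remains valid if each local solve up to time $t$ starts at the previous iterate and only multiplies the $M_0$-distance to its exact solution by at most $\eta=e^{-\theta}/(50t^2)$.*

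The prefactor does not depend on the data, the number of workers or the depth of the network.

It suffices to transmit $X_v\alpha_v^t$, which has the size of the model. Indeed, let $\Pi$ be the block-diagonal projection onto the row spaces of the $X_v$. Then $\Pi M\Pi+\mu(I-\Pi)$ is also a $\theta$-filter, and it needs only these products from other workers.

We call a filter *private* if its blocks have the form

$$M_{uv}(z)=p_{uv}(z)\,X_u^TX_v+\mathbb 1_{u=v}\,p_v(z)I\tag{6}$$

with scalar functions $p_{uv},p_v$ that are the same for the whole data class. Then no worker needs the features of another, and step 2 is a local problem of the kind solved in [3], [4].

With exact solves, Algorithm 1 is a span method. Let $\mathcal M$ be the subspace in Definition 2. For public features, reflecting the rows across $\mathcal M$ preserves the local objective and hence its unique minimizer. For a private filter and labels $y_v$, induction gives $\alpha_v^t\in\mathbb Ry_v+X_v^T\mathcal M$, so $X_v\alpha_v^t\in\mathcal M$.

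## V. The optimal convergence exponent

A *delay polynomial* is a real symmetric matrix polynomial whose $(u,v)$ block has degree at most $\tau_{uv}$. In particular, its diagonal blocks are constant. For public features, define

$$
\theta^\star=\inf\left\{\theta>0:\ \begin{array}{l}\langle S,\Gamma(\cosh\theta)\rangle\le0\text{ for some }m\times m\text{ delay}\\ \text{polynomial }\Gamma\ne0\text{ with }\Gamma\succeq0\text{ on }[-1,1]\end{array}\right\}.\tag{7}
$$

For private features, define

$$
\theta^\star=\inf\left\{\theta>0:\ \begin{array}{l}\mu I+g(\cosh\theta)\not\succ0\text{ for some }K\times K\text{ delay}\\ \text{polynomial }g\text{ with }g([-1,1])\subset\mathcal C_1\end{array}\right\}.\tag{8}
$$

The polynomials in (8) form a compact set. So do those in (7), once their constant trace is normalized to one. Hence $\theta^\star>0$, and the infimum is attained when it is finite.

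Let $\kappa=1+\|G\|_2/\mu$, with the supremum over $\mathcal C$ in the private setting. The following is our main result.

**Theorem 2.** *Consider any network as in Section II, with either a public feature matrix $X$ or a data class $\mathcal C$.*

*(a) For every $\theta\in(0,\theta^\star)$ there is a polynomial $\theta$-filter, which is private in the private setting. Algorithm 1 with this filter satisfies (5).*

*(b) Suppose $\theta^\star<\infty$. Let $t\ge0$ and $n=2t+4\Delta+1$. There is a least-squares instance with $R>0$ on which every estimate $\hat W$ that a span method holds at any worker at time $t$ satisfies*

$$\|\hat W-W^\star\|\ge\frac{e^{-\theta^\star(t+2\Delta)}}{\sqrt{\kappa^3n}}\,R.\tag{9}$$

*In the public setting, the instance has the given features $X$ and $N\le mn$ outputs. In the private setting, it is a scalar ridge regression with $G\in\mathcal C$.*

*Consequently, if $\theta^\star<\infty$, the least worst-case time in which a span method reaches error $\varepsilon R$ is $(1+o(1))\ln(1/\varepsilon)/\theta^\star$ as $\varepsilon\to0$.*

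Thus general smooth losses have the same optimal exponent as quadratic ones. Also, one local solve and one outgoing model-sized message per worker and tick achieve the same exponent as unlimited computation and bandwidth.

The normalization $\|x_i\|\le1$ of [1] can be imposed on the private instance without changing $\mu$. Replace each sample $(x,y)$ by $k$ copies of $(x,y)/\sqrt k$. This is a local contraction and preserves the objective.

The exponent (7) can be computed by bisection. By the matrix Fejér–Riesz theorem, minimizing $\langle S,\Gamma(\cosh\theta)\rangle$ over the normalized polynomials is a semidefinite program of size polynomial in $m$ and $\Delta$. A nonpositive value means $\theta\ge\theta^\star$. A positive value yields a $\theta$-filter by Lemma 1 in Appendix B, and then $\theta\le\theta^\star$ by part (b).

The span condition can be dropped if local operations have limited precision, however fine. Suppose worker $v$ is given its vectors $b_i$ and learns about its Hessians only through queries. A query names a vector $a$, the coefficients of a nonnegative combination $H$ of the worker's $H_i$, and a function $\chi$ with $|\chi|\le1$. The answer is $\chi(H)a$ with an error of at most $\delta\|a\|$.

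**Proposition 2.** *Let $\theta^\star<\infty$, and fix $t$, $q$, $\delta>0$ and a worker. Consider any randomized method that makes at most $q$ queries by time $t$, whatever the dimension. On some zero-padded and rotated copy of the instance in Theorem 2(b), with suitable answer errors, that worker's error is at least half the right side of (9) with probability at least $1/2$.*

## VI. Impacts of delay, topology and data overlap

### A. Individual datasets

Define the condition number under the best block-diagonal preconditioner:

$$\kappa_\star=\min\{k:\ S\preceq B\preceq kS\text{ for some block-diagonal }B\}.$$

**Theorem 3.** *Let the features be public.*

*(a) If all pairs of workers have the same delay $\tau$, as in a star, then*

$$e^{-\theta^\star\tau}=\frac{\sqrt{\kappa_\star}-1}{\sqrt{\kappa_\star}+1}.$$

*(b) Suppose the workers are the nodes of a tree network, and $X_u^TX_v=0$ for distinct nonadjacent $u,v$. Then $\theta^\star$ is the least $\theta$ at which the matrix $S(\theta)$ with blocks $\cosh(\theta\tau_{uv})S_{uv}$ is not positive definite.*

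The factor in (a) is that of preconditioned Chebyshev iteration for the linear system with matrix $S$. The theorem shows that it can be approached for all smooth convex losses. It also shows that, with multi-output losses, no span method guarantees a better factor on any dataset.

### B. Overlap parameters

For a vector $b\ge0$, put

$$\Omega(b)=\Big(\sum_kb_k\Big)^2-\Big(2\max_kb_k-\sum_kb_k\Big)_+^2 .$$

**Theorem 4.** *Let the features be private, and let each class below include a bound $\|G\|_2\le L$. The stated value is a lower bound on $\theta^\star$ for every $L$, and it equals $\theta^\star$ for all sufficiently large $L$.*

*(a) Suppose the workers are the leaves of a tree, and $\tau_{uv}=2h_Q$ when $Q$ is the lowest common ancestor of $u$ and $v$. Let the class be given by (3). Put $\Lambda_Q=0$ at the leaves, and otherwise*

$$\Lambda_Q(\theta)=\max_{b\ge0,\ \|b\|=1}\Big\{\sum_kb_k^2\Lambda_{Q_k}(\theta)+\rho_Q\sinh^2(\theta h_Q)\,\Omega(b)\Big\}.$$

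*The value is the least $\theta$ with $\Lambda_{\rm root}(\theta)\ge\mu$. For a layered tree, it is the root of*

$$\sum_{j=0}^{p-1}K_j\rho_j\sinh^2(\theta h_j)=\mu=\lambda m\gamma.\tag{10}$$

*(b) On any network, let the class be given by $\|X_u^TX_v\|_2\le\rho_{uv}=\rho_{vu}$ for $u\ne v$. The value is the root of*

$$\lambda_{\max}\Big(\big[\rho_{uv}(\cosh\theta\tau_{uv}-1)\big]_{u,v}\Big)=\mu.\tag{11}$$

As $\mu\to0$, equation (10) gives

$$\frac1{\theta^\star}\sim\Big(\frac1\mu\sum_jK_j\rho_jh_j^2\Big)^{1/2}.$$

The product over layers in (4) is thus replaced by the square root of a sum. For example, take $(K_0,K_1)=(2,5)$, $(h_0,h_1)=(100,1)$ and $\rho_0=\rho_1=100\mu$. Asymptotically, a factor $e$ in distance costs about $1.4\times10^3$ ticks. Theorem 1 needs more than $7.9\times10^4$ ticks to certify the corresponding factor $e^2$ in suboptimality, for any choice of iteration counts.

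If all traffic must pass through the root, every $h_j$ in (10) becomes $h_0$. Comparing the two roots gives the exact benefit of sub-central nodes.

### C. An explicit optimal filter for layered trees

Let $\theta$ solve (10) and put $\zeta=e^{-\theta}z$. Define

$$A(z)=\tanh\frac\theta2\cdot\frac{1+\zeta}{1-\zeta},\qquad A_j^\pm(z)=\frac{\sinh2\theta h_j}2\Big(\frac{1+\zeta^{2h_j}}{1-\zeta^{2h_j}}\Big)^{\pm1}.$$

Let $E_j$ be the sum of the $E_Q$ on layer $j$, and take

$$M=AG+\sum_j\Big[(A_j^+-A)(\rho_jI+E_j)+A_j^-\big((K_j-1)\rho_jI-E_j\big)\Big].$$

This is a private $\theta$-filter, so it attains the root of (10) itself. We check the three conditions.

- **(F1):** The total coefficient of $E_j$ is $A_j^+-A_j^-=O(z^{2h_j})$.
- **(F2):** We have $A(1)=1$ and $A_j^+(1)-1=A_j^-(1)=\sinh^2\theta h_j$. Now use (10).
- **(F3):** On the subtree of a node on layer $j$, the matrix $\rho_jI+E_j$ is positive semidefinite with $K_j$ diagonal blocks $\rho_jI$. It is therefore at most $K_j\rho_jI$, so all matrix factors are positive semidefinite. The functions $A$ and $A_j^-$ have positive real part for $|\zeta|<1$. The same holds for $A_j^+-A$, because $\frac{1+\zeta^{2h}}{1-\zeta^{2h}}$ is the average of $\frac{1+\omega\zeta}{1-\omega\zeta}$ over $\omega^{2h}=1$, and $\frac{\sinh2\theta h}{4h}\ge\tanh\frac\theta2$.

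Each link carries one vector per tick in each direction. A node sends upward the sum of its children's messages. To each child it sends its parent's message plus the filtered sum of the other children's messages.

### D. Meshes and spanning trees

Suppose all $K$ nodes of the network are workers. A minimum spanning tree increases each delay by a factor of at most $K-1$. If $M(z)$ is a $\theta$-filter for the network, then $M(z^{K-1})$ is a $\theta/(K-1)$-filter for this tree. The best spanning tree therefore loses at most a factor $K-1$ in the exponent.

This order is attained. Take a ring with $K\ge3$, unit delays, overlap $\rho$ between neighbors and no other overlap. Equation (11) gives $4\rho\sinh^2(\theta^\star/2)=\mu$. Every spanning tree places two overlapping workers at distance $K-1$, so its exponent $\theta$ satisfies $2\rho\sinh^2((K-1)\theta/2)\le\mu$. By concavity of $\operatorname{arsinh}$, we get $\theta\le\sqrt2\,\theta^\star/(K-1)$. This answers the question about meshes in [1] for the model of Section II.

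## VII. Conclusion and discussion

One extremal problem determines the best convergence exponent of span methods from the data and the delays. Its dual solutions are algorithms, and its extremal polynomials are hard instances. The following questions remain open.

- **Limited computation and bandwidth.** The lower bounds continue to hold under such limits, but Algorithm 1 needs one local solve and one message per worker and tick.
- **Fixed dimension.** The hard instances grow linearly with $t$, in the number of outputs for public features and in the size of the dataset for private features. We make no optimality claim for a fixed finite dataset with scalar losses.
- **Other models.** We do not treat time-varying delays, nonsmooth losses, or non-span methods with exact access to their data.

## Appendix A: Proof of Proposition 1

Put $r=e^{\theta-1/t}>1$ and $c=\coth\frac1{2t}\le3t$. For real $a$, the function $a^TM(z)a$ has nonnegative real part on $|z|<e^\theta$. The inequalities of Harnack and Carathéodory give

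$$S\preceq\coth\tfrac\theta2\,M_0\preceq2tM_0,\qquad \operatorname{Re}M(re^{i\omega})\succeq\frac{M_0}c,\qquad\pm M_s\preceq2e^{-\theta s}M_0.\tag{12}$$

In particular $M_0\succ0$, so the local problems have unique solutions.

For all integers $j\le t$, let $\epsilon^j=\alpha^j-\alpha^\star$ and $y^j=\sum_{s\ge0}M_s\epsilon^{j-s}$. Define

$$J=\sum_{j\le t}r^{2j}\langle y^j,\epsilon^j\rangle,\qquad \mathcal E^2=\sum_{j\le t}r^{2j}\|\epsilon^j\|_{M_0}^2.$$

Apply Parseval's identity to the sequence $r^j\epsilon^j$, extended by zero for $j>t$. The second inequality of (12) gives $J\ge\mathcal E^2/c$.

We now bound $J$ from above. For $j<0$ we have $\epsilon^j=-\alpha^\star$ and $y^j=-S\alpha^\star$. These terms contribute $R^2/(r^2-1)\le tR^2/2$.

For $j\ge0$, write $\alpha^j=\tilde\alpha^j+\delta^j$, where $\tilde\alpha^j$ collects the exact local solutions. The optimality conditions for $\tilde\alpha^j$ and $\alpha^\star$, together with monotonicity of $\partial\Psi$, give $\langle y^j-M_0\delta^j,\epsilon^j-\delta^j\rangle\le0$. Hence

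$$\langle y^j,\epsilon^j\rangle\le\langle y^j+M_0\epsilon^j,\delta^j\rangle.$$

The accuracy condition gives $\|\delta^j\|_{M_0}\le\frac\eta{1-\eta}(\|\epsilon^j\|_{M_0}+\|\epsilon^{j-1}\|_{M_0})$. The third inequality of (12) gives

$$\sum_sr^s\|M_0^{-1/2}M_sM_0^{-1/2}\|_2\le1+2\sum_{s\ge1}e^{-s/t}=c.$$

By the Cauchy–Schwarz inequality and Young's convolution inequality, the terms with $j\ge0$ contribute at most

$$(c+1)\frac\eta{1-\eta}(1+r)\mathcal E^2\le\frac{\mathcal E^2}{2c}.$$

Therefore $\mathcal E^2\le ctR^2$, and

$$\|\epsilon^t\|_S^2\le2t\,r^{-2t}\mathcal E^2\le6e^2t^3e^{-2\theta t}R^2.$$

Since $6e^2<49$ and $\|X\epsilon^t\|\le\|\epsilon^t\|_S$, this proves (5). ∎

## Appendix B: Proofs of Theorem 2 and Proposition 2

### A. The duality

**Lemma 1.** *Consider symmetric matrices of a fixed size whose indices are divided among the workers. Let $\bar S$ be such a matrix, let $\mathcal K\ne\{0\}$ be a closed convex cone of positive semidefinite ones, and let $\theta>0$. Suppose that $\langle\bar S,\Gamma(\cosh\theta)\rangle>0$ for every nonzero delay polynomial with $\Gamma([-1,1])\subset\mathcal K$. Then there is a polynomial $\bar M$ with real symmetric coefficients that satisfies (F1), $\bar M(1)=\bar S$, and*

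$$\langle\operatorname{Re}\bar M(z),Z\rangle\ge0\quad\text{for all }Z\in\mathcal K,\ |z|\le e^\theta.$$

*Proof.* Let $\mathcal X=[0,\pi]\times\{Z\in\mathcal K:\operatorname{tr}Z=1\}$, a compact set. The polynomials satisfying (F1) and $\bar M(1)=\bar S$ form an affine space, which contains $\bar Sz^\Delta$. Each defines a continuous function

$$(\omega,Z)\mapsto\langle\operatorname{Re}\bar M(e^{\theta+i\omega}),Z\rangle$$

on $\mathcal X$. If one of these functions is strictly positive, the minimum principle for harmonic functions finishes the proof.

Otherwise, this affine space of functions misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on $\mathcal X$ against which all of them have nonpositive integral. With $C_s=\int\cos(s\omega)Z\,d\nu$, this says

$$\sum_se^{\theta s}\langle\bar M_s,C_s\rangle\le0\quad\text{for all admissible }\bar M.$$

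Fix an entry $(a,b)$ in block $(u,v)$ and two indices $s,s'\ge\tau_{uv}$. We may move any real amount from this entry of $\bar M_s$ to the same entry of $\bar M_{s'}$, and likewise for $(b,a)$. Hence $e^{\theta s}(C_s)_{ab}$ has one value $V_{ab}$ for all $s\ge\tau_{uv}$. The last inequality becomes $\langle\bar S,V\rangle\le0$.

The series $\Phi(\varphi)=\sum_{s\in\mathbb Z}C_{|s|}e^{is\varphi}$ therefore converges absolutely. Its Abel means are integrals of $Z$ against nonnegative Poisson kernels, so $\Phi(\varphi)\in\mathcal K$. It is not identically zero, because $\operatorname{tr}C_0=1$. Summing the geometric tail gives

$$\Phi_{ab}(\varphi)=\frac{V_{ab}\sinh\theta}{\cosh\theta-\cos\varphi}+q_{ab}(\cos\varphi),$$

where $\deg q_{ab}<\tau_{uv}$, and $q_{ab}=0$ if $u=v$. Now set

$$\Gamma(\xi)=V+\frac{\cosh\theta-\xi}{\sinh\theta}\,q(\xi).$$

This is a delay polynomial, and $\Gamma(\cos\varphi)$ is a positive multiple of $\Phi(\varphi)$. So $\Gamma$ is nonzero and maps $[-1,1]$ into $\mathcal K$. But $\langle\bar S,\Gamma(\cosh\theta)\rangle=\langle\bar S,V\rangle\le0$, a contradiction. ∎

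### B. Proof of Theorem 2(a)

For public features, apply Lemma 1 with $\bar S=S$ and the full positive semidefinite cone.

For private features, use $2K\times2K$ matrices in which worker $v$ owns the indices $v$ and $K+v$. Let $\bar S=\mathbf 1\mathbf 1^T\oplus\mu I$, and let $\mathcal K$ consist of the matrices

$$Z(G,\alpha)=[\alpha_u^TG_{uv}\alpha_v]_{u,v}\oplus\operatorname{diag}(\|\alpha_v\|^2),\qquad G\in\mathcal C.$$

Direct sums show that $\mathcal K$ is a convex cone. Local contractions show that

$$\mathcal K=\{DgD\oplus D^2:\ g\in\mathcal C_1,\ D\succeq0\text{ diagonal}\}.$$

This cone is closed because $\mathcal C_1$ is compact.

Let $\Gamma$ be a nonzero delay polynomial with values in $\mathcal K$ on $[-1,1]$. Its diagonal is constant, so $\Gamma=\Gamma_1\oplus D^2$ with a constant $D\ne0$. Put $g=D^+\Gamma_1D^+$, where $D^+$ is the pseudoinverse. Then $g$ is admissible in (8), and $\Gamma_1=DgD$. For $\theta<\theta^\star$ and $a=D\mathbf 1$, we get

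$$\langle\bar S,\Gamma(\cosh\theta)\rangle=a^T(\mu I+g(\cosh\theta))a>0.$$

Lemma 1 now provides $\bar M$. Define $M$ by (6) with $p_{uv}=\bar M_{uv}$ and $p_v=\bar M_{K+v,K+v}$. Conditions (F1) and (F2) are immediate. Condition (F3) follows from $\alpha^T\operatorname{Re}M(z)\alpha=\langle\operatorname{Re}\bar M(z),Z(G,\alpha)\rangle$. ∎

### C. Proof of Theorem 2(b)

*Step 1: a polynomial.* In the private setting, let $g$ attain (8).

In the public setting, let $\Gamma$ attain (7). Write $\Gamma_{vv}=F_vF_v^T$ with $F_v$ of full column rank, and let $F=\operatorname{diag}(F_v)$. On $[-1,1]$, positive semidefiniteness places the range of $\Gamma$ inside that of $F$. Hence $\Gamma=FgF^T$ identically, where $g=F^+\Gamma F^{+T}$ has identity diagonal blocks.

In both settings, $g$ is a delay polynomial and $g\succeq0$ on $[-1,1]$.

*Step 2: an instance.* Expand $g(\cos\omega)=\sum_{|k|\le\Delta}\hat g_{|k|}e^{ik\omega}$. The $(u,v)$ block of $\hat g_k$ vanishes for $k>\tau_{uv}$.

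Arrange the $n$ positions $|s|\le t+2\Delta$ on a cycle. Form the block-circulant matrix whose $(s,s')$ block is $\hat g_k$, where $k$ is the cyclic distance of $s$ and $s'$. The real Fourier basis, acting on positions only, transforms this matrix into $\bigoplus_kg(\cos\frac{2\pi k}n)$. It is therefore equal to $U^TU$ for a square matrix $U$.

Let $U_{v,s}$ be the columns of $U$ for worker $v$ and position $s$, and let $U_v=[U_{v,s}]_s$. Then

$$U_{u,s}^TU_{v,s'}=0\quad\text{whenever }\big||s|-|s'|\big|>\tau_{uv}.\tag{13}$$

In the private setting, give worker $v$ the features $U_v$ and the losses $(a-y_i)^2/(2\mu)$. The Gram matrix is a direct sum of members of $\mathcal C_1$ followed by local rotations, so it lies in $\mathcal C$. Put $Y=U$.

In the public setting, keep $X$ and take $\ell_i(a)=\|U_v^Ta-y_i\|^2/(2\mu)$ for $i\in[v]$. These losses are $1/\mu$-smooth because $U_v$ has orthonormal columns. Put $Y_{v,s}=X_v\otimes U_{v,s}$.

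In both settings, with $w$ the flattened $W$, the objective is

$$\tfrac12\|w\|^2+\tfrac1{2\mu}\|Y^Tw-y\|^2.$$

The matrix $\Sigma=Y^TY+\mu I$ satisfies $\mu I\preceq\Sigma\preceq\kappa\mu I$. With $\beta=\Sigma^{-1}y$, we have

$$w^\star=Y\beta,\qquad Y^Tw^\star=y-\mu\beta,\qquad R^2=\langle\beta,\Sigma\beta\rangle\le\|y\|^2/\mu.\tag{14}$$

*Step 3: the labels.* The matrix $\Sigma$ is block circulant. Its symbol $\sigma(\xi)$ is $\mu I+g(\xi)$ in the private setting, and has blocks $S_{uv}\otimes g_{uv}(\xi)$ in the public setting.

We have $\sigma(1)\succ0$, while $\sigma(\cosh\theta^\star)$ is not positive definite. In the public setting, this is because its quadratic form at the flattened $(F_v)_v$ equals $\langle S,\Gamma(\cosh\theta^\star)\rangle$. So there are $\theta_0\in(0,\theta^\star]$ and a unit vector $f$ with $\sigma(\cosh\theta_0)f=0$. Let $y$ equal $f$ at position $0$ and vanish elsewhere.

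*Step 4: what the workers can hold.* Let $\mathcal L_{v,j}$ be the span of the columns of all $U_{u,s}$ with $|s|\le j-\tau_{uv}$. The triangle inequality gives $\mathcal L_{u,j-\tau_{uv}}\subset\mathcal L_{v,j}$.

A column of $U_{v,s}$ belongs to $\mathcal L_{v,j}$ if $|s|\le j$. Otherwise it is orthogonal to $\mathcal L_{v,j}$ by (13). Thus $\mathcal L_{v,j}$ contains the linear terms of worker $v$ and is invariant under its Hessians. By induction, it contains everything that $v$ holds at time $j$. Using (13) again, the estimate at time $t$ satisfies

$$Y_{u,s}^T\hat w=0\quad\text{for all }u\text{ and }|s|>t+\Delta.\tag{15}$$

*Step 5: a test vector.* Let $\phi(s)=\cosh(\theta_0s)f$ and $\psi=\Sigma\phi$. For $|s|\le t+\Delta$ the convolution does not wrap around the cycle, and

$$\psi(s)=\cosh(\theta_0s)\,\sigma(\cosh\theta_0)f=0.$$

Hence $\langle Y\psi,\hat w\rangle=0$ by (15). On the other hand, (14) gives

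$$\langle Y\psi,w^\star\rangle=\langle\psi,y\rangle-\mu\langle\phi,y\rangle=-\mu.$$

It follows that $\|\hat w-w^\star\|\ge\mu/\|Y\psi\|$. Finally, $\|Y\psi\|\le(\kappa\mu)^{3/2}\sqrt n\,e^{\theta^\star(t+2\Delta)}$ and $R\le\mu^{-1/2}$. This proves (9). ∎

### D. Proof of Proposition 2

Pad the columns of $U$ with zeros from their dimension $n_0$ to a dimension $n_1$, and apply a uniformly random rotation. Consider an ideal run in which a query at time $j$ is answered after deleting from $H$ all columns at positions $|s|>j$.

In this run, the view of worker $v$ at time $j$ depends only on the random seed and on the columns that span $\mathcal L_{v,j}$. Condition on these. Any fixed unit vector orthogonal to $\mathcal L_{v,j}$ is then rotated to a uniform direction in a space of dimension at least $n_1-n_0$. Its expected squared inner product with a unit vector chosen by the worker is at most $1/(n_1-n_0)$.

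The deleted columns are orthogonal to $\mathcal L_{v,j}$, and in particular to the retained columns. So the ideal and exact answers differ by at most twice the norm of the projection of $a$ onto the deleted columns. By Markov's inequality and a union bound, all ideal answers are within $\delta\|a\|$ with probability tending to one as $n_1\to\infty$. Let the oracle give the ideal answer whenever it is within this tolerance, and the exact answer otherwise.

The vector $Y\psi$, or each of its rows in the public setting, is also orthogonal to $\mathcal L_{v,t}$. Thus, with probability tending to one,

$$|\langle Y\psi,\hat w\rangle|\le o(1)\,\|Y\psi\|\big(\|w^\star\|+\|\hat w-w^\star\|\big).$$

For large $n_1$, Step 5 then gives half of the bound (9). Averaging over the rotation yields a fixed rotation for which this has probability at least $1/2$. ∎

## Appendix C: Proofs of Theorems 3 and 4

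Let $q$ be a real polynomial of degree at most $\tau$ that maps $[-1,1]$ into an interval of length $l$. A classical extremal property of Chebyshev polynomials [21, Section 2.7] states that $|q'(\xi)|\le\frac l2T_\tau'(\xi)$ for $\xi\ge1$. Integration gives

$$|q(\cosh\theta)-q(1)|\le l\sinh^2(\theta\tau/2).\tag{16}$$

We also use $\pi_\tau=(1-T_\tau)/2$. It maps $[-1,1]$ into $[0,1]$, and $\pi_\tau(\cosh\theta)=-\sinh^2(\theta\tau/2)$.

### A. Proof of Theorem 3(a)

Let $S\preceq B\preceq\kappa_\star S$ with $B$ block diagonal. For $\Gamma$ as in (7), the number $b=\langle B,\Gamma(\xi)\rangle$ is positive and constant. The polynomial $\langle S,\Gamma\rangle$ maps $[-1,1]$ into $[b/\kappa_\star,b]$. By (16), it is positive at $\cosh\theta$ whenever $(\kappa_\star-1)\sinh^2(\theta\tau/2)<1$.

Conversely, let $1<k<\kappa_\star$. The pairs $(B-S,\,kS-B)$ with $B$ block diagonal form an affine space that contains no pair of positive definite matrices. Separation gives $P_1,P_0\succeq0$, not both zero, with

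$$\langle P_1,B-S\rangle+\langle P_0,kS-B\rangle\le0\quad\text{for all such }B.$$

Thus $P_0$ and $P_1$ have equal diagonal blocks, and $\langle S,P_1\rangle\ge k\langle S,P_0\rangle$. The polynomial $\Gamma=P_0+\pi_\tau(P_1-P_0)$ is admissible, and

$$\langle S,\Gamma(\cosh\theta)\rangle\le\langle S,P_0\rangle\big(1-(k-1)\sinh^2(\theta\tau/2)\big).$$

Letting $k\uparrow\kappa_\star$ gives $\sinh^2(\theta^\star\tau/2)=1/(\kappa_\star-1)$, which is the stated formula. ∎

### B. Proof of Theorem 3(b)

Suppose $a^TS(\theta)a\le0$ with $a\ne0$. Let $c_{uv}(\xi)$ be the product of $T_{\tau_e}(\xi)$ over the links $e$ between $u$ and $v$. It has degree $\tau_{uv}$. For $\xi\in[-1,1]$, the matrix $[c_{uv}]$ is the correlation matrix of signs generated by independent flips on the links. Hence $\Gamma_{uv}=c_{uv}a_ua_v^T$ is admissible, and $\langle S,\Gamma(\cosh\theta)\rangle=a^TS(\theta)a\le0$.

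Conversely, suppose $S(\theta)\succ0$ and let $\Gamma$ be admissible. Write $\Gamma_{vv}=F_vF_v^T$, where every $F_v$ now has $m$ columns. On $[-1,1]$ we have $\Gamma_{uv}=F_uCF_v^T$ with $\|C\|_2\le1$. So $|\langle S_{uv},\Gamma_{uv}\rangle|\le\nu_{uv}$ there, where $\nu_{uv}$ is the nuclear norm of $F_u^TS_{uv}F_v$. By (16),

$$\langle S_{uv},\Gamma_{uv}(\cosh\theta)\rangle\ge-\nu_{uv}\cosh\theta\tau_{uv}.$$

Proceeding outward from any root, multiply each $F_v$ on the right by an orthogonal matrix so that $\operatorname{tr}F_u^TS_{uv}F_v=-\nu_{uv}$ on every link. Stacking the $F_v$ into a nonzero matrix $F$ gives $\langle S,\Gamma(\cosh\theta)\rangle\ge\langle F,S(\theta)F\rangle>0$. ∎

### C. Proof of Theorem 4(a)

For $a\in\mathbb R^K$, let $b_Q(a)$ list the norms of $a$ on the children of $Q$. Since $\Omega$ is homogeneous of degree two, the recursion unrolls to

$$\Lambda_{\rm root}(\theta)=\max_{\|a\|=1}\sum_Q\rho_Q\sinh^2(\theta h_Q)\,\Omega(b_Q(a)).\tag{17}$$

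Let $g$ be admissible in (8), with parts $E_Q(\xi)$, and let $\|a\|=1$. On $[-1,1]$, the matrix $E_Q+\rho_QI$ restricted to $Q$ is positive semidefinite with diagonal blocks $\rho_QI$. Its quadratic form at $a_Q$ is therefore $\rho_Q$ times the squared norm of a sum of vectors with lengths $b_Q(a)$. By the triangle inequality, $a^TE_Qa$ stays in an interval of length $\rho_Q\Omega(b_Q(a))$.

The diagonal of $g$ is constant and $g(1)\succeq0$. Applying (16) to each $Q$ gives $a^Tg(\cosh\theta)a\ge-\Lambda_{\rm root}(\theta)$. This proves the lower bound on $\theta^\star$.

For equality, let $a$ attain (17). Fix $Q$ and write $b=b_Q(a)$, omitting the children on which $a$ vanishes. Let $f_k$ be the normalized restriction of $a$ to child $k$. We choose unit vectors $\mathbf n_k$ and numbers $\delta_k\ge0$ as follows.

- If $2\max_kb_k\le\sum_kb_k$, choose planar unit vectors with $\sum_kb_k\mathbf n_k=0$, and put $\delta_k=1$.
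- Otherwise, say $c=b_1-\sum_{k>1}b_k>0$. Put $\mathbf n_1=1$ and $\delta_1=1-c/b_1$. For $k>1$, put $\mathbf n_k=-1$ and $\delta_k=1+c/b_k$.

With $I_k$ the coordinate projection onto child $k$, define

$$P_Q^0=\sum_{k\ne l}\langle\mathbf n_k,\mathbf n_l\rangle f_kf_l^T+\sum_k\delta_kI_k,\qquad P_Q^1=\sum_{k\ne l}f_kf_l^T+\sum_k\delta_kI_k.$$

Both matrices are positive semidefinite. In the first case this follows from $I_k\succeq f_kf_k^T$. In the second case we also use

$$\Big(y_1\mp\sum_{k>1}y_k\Big)^2+c\sum_{k>1}\frac{y_k^2}{b_k}\ge c\,\frac{y_1^2}{b_1},$$

which is the Cauchy–Schwarz inequality because $b_1=c+\sum_{k>1}b_k$. In both cases, substitution gives $a^TP_Q^0a=0$ and $a^TP_Q^1a=\Omega(b)$.

The two matrices have the same diagonal. Their off-diagonal parts couple only different children of $Q$, and are at least $-I$. Hence

$$g=\sum_Q\rho_Q\big(P_Q^0+\pi_{2h_Q}(P_Q^1-P_Q^0)\big)$$

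is admissible for large $L$, and $a^Tg(\cosh\theta)a=-\Lambda_{\rm root}(\theta)$.

On a layered tree, the children of a node have equal values $\Lambda$. The maximum of $\Omega$ on the unit sphere is $K_j$, attained at equal entries. This gives (10). ∎

### D. Proof of Theorem 4(b)

Let $\Lambda(\theta)$ be the left side of (11). For admissible $g$, (16) gives

$$|g_{uv}(\cosh\theta)-g_{uv}(1)|\le\rho_{uv}(\cosh\theta\tau_{uv}-1).$$

Together with $g(1)\succeq0$, this implies $g(\cosh\theta)\succeq-\Lambda(\theta)I$.

For equality, let $a\ge0$ be a unit Perron vector of the matrix in (11). On the support of $a$, set

$$g_{uv}=-\rho_{uv}T_{\tau_{uv}}\quad(u\ne v),\qquad g_{uu}=\sum_{v\ne u}\rho_{uv}\frac{a_v}{a_u},$$

and let all other entries vanish. On $[-1,1]$, summing over the support,

$$y^Tgy\ge\sum_{u<v}\rho_{uv}\Big(\frac{a_v}{a_u}y_u^2+\frac{a_u}{a_v}y_v^2-2|y_uy_v|\Big)\ge0.$$

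So $g$ is admissible for large $L$, and $a^Tg(\cosh\theta)a=-\Lambda(\theta)$. ∎
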